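# Initializing k Services Fairly Takes Θ(k α(k)) Preference Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider wants $k$ services that minimize the largest average loss among $m$ demographic groups. It observes losses on the services it deploys, and it can query individual users for their preferences. Bose et al. obtain an $O(m\log k)$ approximation from $k$ queries. We ask how many queries are needed for a ratio that depends on neither $m$ nor $k$.

The answer is $\Theta(k\,\alpha(k))$, where $\alpha$ is the inverse Ackermann function. Our algorithm handles all losses satisfying approximate triangle inequalities with a fixed constant, and needs no estimate of the optimum. The lower bound holds for ultrametric losses, even with unlimited computation and unlimited loss feedback. In particular, no seeding rule in the style of $k$-means++ achieves a constant factor for socially fair clustering with $O(k)$ samples.

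## 1 Introduction

A provider has $n$ users, partitioned into known groups $\mathcal A_1,\dots,\mathcal A_m$. User $i$ has an unknown preference $\phi_i\in\mathbb R^d$ and an unknown loss function $\mathcal L_i$, and chooses the best service on offer. The fair design problem is

$$\underset{|\Theta|\le k}{\text{minimize}}\quad \Phi(\Theta)=\max_{\gamma\in[m]}\frac1{|\mathcal A_\gamma|}\sum_{i\in\mathcal A_\gamma}\min_{\theta\in\Theta}\mathcal L_i(\theta). \tag{1}$$

Bose et al. [5] study (1) when losses on deployed services are cheap to observe but preferences are expensive to learn. Their algorithm, Fair AcQUIre, queries $k$ users and has expected ratio at most $4m\kappa^2(2+\log k)$. Here $\kappa$ is the constant in the approximate triangle inequalities.

**Motivation.** The factor $m$ is large when groups are defined by several attributes at once. For the $k$-means objective, $O(k)$ samples remove the factor $\log k$ [2], so one might expect $O(k)$ queries to remove $m$ as well. Two effects prevent this.

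- **One query does not settle a cluster.** A user can represent their own group well and still be a poor representative for a more concentrated group in the same cluster. These errors add up across clusters.
- **Repairs uncover new clusters.** A coordinated second round of queries removes the accumulated error. It can also expose clusters that were invisible before, and those need repairs of their own.

**Contributions.**

- We achieve ratio $O(\kappa^4)$ with at most $k$ final services and $O(k(\alpha(k)+\log\kappa))$ queries, for any number of groups (Section 3).
- We show that every constant-factor algorithm needs $\Omega(k\,\alpha(k))$ queries, even for $\kappa=1$ and $m\le k\log_2k$ (Section 4).
- We bound the whole trade-off. For fixed $\kappa$, the best ratio with $tk$ queries lies at level $\Theta(t)$ of the hierarchy $\log,\log^*,\log^{**},\dots$

### 1.1 Related Work

**Adaptive sampling.** Sampling in proportion to loss comes from $k$-means++ [3], and its behavior with extra centers is analyzed in [2, 10]. Extensions to heterogeneous losses appear in [5, 6]. The closest result for non-additive objectives is due to Pulyassary and Swamy [12]. For monotone *symmetric* norms they obtain a constant factor with $O(k)$ sampled centers, using guesses of the optimal cost profile. The norm in (1) is not symmetric. For metric losses, our queries are the one-versus-all distance queries of Voevodski et al. [14].

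**Fair clustering.** Objective (1) is that of socially fair clustering [7]. With full information and powers of a metric as losses, ratio $O(\log m/\log\log m)$ is achievable in polynomial time [11], and there is a matching conditional hardness result [4]. Abbasi et al. [1] use sampling guided by a subgradient of the norm in parameterized approximation schemes. Our exploration step uses that idea.

**Tools.** Our repair step uses the concave program behind Lozanovskii's factorization theorem [9], also known as proportional fairness. The double recursions follow a pattern familiar from set union [13] and Davenport–Schinzel sequences [8]. All proofs below are self-contained.

**Notation and Terminology.** For positive integers $x$, let $F_0(x)=2^x$ and $F_{t+1}(x)=F_t^{(x)}(x)$, where the superscript denotes iteration. These values are powers of two and are nondecreasing in $t$ and $x$. Put

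$$\lambda_t(k)=\min\{x\ge1:F_t(x)\ge k\},\qquad \alpha(k)=\min\{t\ge1:F_t(2)\ge k\}.$$

Thus $\lambda_0(k)=\Theta(\log k)$ and $\lambda_1(k)=\Theta(\log^*k)$. We write $\lceil z\rceil_2$ for the least power of two that is at least $z$.

## 2 Problem Setup

We use the assumptions of [5], with a uniform constant $\kappa\ge1$ in place of their $1/c_{ij}$.

**Assumption 2.1 (Unique Minimizer).** Each $\mathcal L_i$ is nonnegative and vanishes exactly at $\phi_i$.

**Assumption 2.2 (Approximate Triangle Inequalities).** For all users $i,j$ and all $\theta$:

- (i) $\mathcal L_i(\theta)\le\kappa\,(\mathcal L_j(\theta)+\mathcal L_j(\phi_i))$;
- (ii) $\mathcal L_i(\phi_j)\le\kappa\,(\mathcal L_i(\theta)+\mathcal L_j(\theta))$.

Metrics have $\kappa=1$, and squared Euclidean distance has $\kappa=2$.

**Objective.** Let $\mathrm{OPT}$ be the optimal value of (1). Let $Y$ be the convex hull of the vectors $\mathbf 1_{\mathcal A_\gamma}/|\mathcal A_\gamma|$, and put $\|v\|=\max_{y\in Y}\langle y,v\rangle$ for $v\ge0$. Then $\Phi$ is the norm of the vector of user losses.

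**Definition 2.3.** An algorithm takes finitely many adaptive actions and then outputs a set of services. A *query* reveals the preference of one user. A *deployment* temporarily offers a finite set of services and reveals each user's loss on the one they choose. Only queries are counted.

After querying $j$, our algorithm deploys the *pilot* service $\phi_j$ on its own, and so learns $D(i,j):=\mathcal L_i(\phi_j)$ for all $i$. It makes no other deployments. This differs from AcQUIre, which keeps all earlier services on offer.

Write $B(j,r)=\{i:D(i,j)\le r\}$. At any moment, $\ell_i$ is the minimum of $D(i,j)$ over queried users $j$, and $L=\|\ell\|$. These quantities never increase.

## 3 Algorithm & Main Results

The algorithm builds a certificate that $L$ is not much larger than $\mathrm{OPT}$.

A *token* is a pair $(j,\xi)$ consisting of a queried user and a positive number. Informally, $\xi\cdot\mathrm{OPT}$ predicts the loss of $j$ in an optimal solution. A *batch* is a set of tokens with a common *scale* $\sigma>0$. A token has *core* $B(j,\sigma\xi)$ and *halo* $B(j,K\sigma\xi)$, where $K=2\kappa^2$.

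The *profile* $f(i)$ of a batch is the largest $\xi$ among its tokens whose halo contains $i$, or zero if there is none. Its *weight* is $\|f\|$. We maintain the following invariant, which survives lowering scales and discarding batches.

> **(I)** All tokens currently held have pairwise disjoint cores, and each batch has weight at most $2K$.

Two operations create tokens.

- **Explore.** Let $U$ be the set of users outside all halos. Choose $y\in Y$ attaining $\|\ell\mathbf 1_U\|$, and sample $j\in U$ with probability proportional to $y_j\ell_j$. Create the token $(j,\ell_j/L)$, and then query $j$.
- **Merge.** The input is a set of tokens $(j_a,\xi_a)$, $a\in[g]$, at scale $\sigma$, and a bound $H\ge1$ on its weight. Define
$$r_a=\frac{\sigma\xi_a}{KH},\qquad \psi_a(i)=\frac{r_a}{\max\{r_a,D(i,j_a)\}},\qquad u_a=\psi_a\mathbf 1_{B(j_a,Hr_a)}.$$
Choose $y\in Y$ maximizing $\sum_a\log\langle y,u_a\rangle$, and set $z_a=1/(g\langle y,u_a\rangle)$. If $z_a\ge\xi_a$, keep token $a$. Otherwise sample and query a user $j$ with probability proportional to $y_ju_a(j)$, and replace token $a$ by $(j,z_a\psi_a(j))$. The output is one batch at scale $\sigma/(K^2H)$. The whole operation is a single step.

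Algorithm 1 schedules these operations. It either returns a batch of $g$ tokens or *aborts* and discards the batches it holds. Pilots are never discarded.

**Algorithm 1: $\mathrm{Collect}_s(x,g)$.** Here $x$ and $g$ are powers of two, with $x\ge\max\{8K^3,s\}$.

The *cap* of the call is $L/x^{4s+4}$, for the current $L$. Whenever the scale of a batch held by the call exceeds the cap, it is lowered to the cap, even while a subcall is running. A batch at the cap is *ripe*, and it stays ripe.

1. If $s=0$ or $g\le x^3$, repeat $g$ times:
   - If no batch is open, abort if $x^3$ batches have been closed. Otherwise, if no batch is open, open an empty one at the cap and record $L^0=L$.
   - Explore, adding the token to the open batch. Close the batch if now $L\le L^0/2$.
2. Otherwise put $x_1=x$ and $x_{p+1}=\min\{F_{s-1}(x_p),g\}$. While fewer than $x^3$ held batches are ripe:
   - Let $p$ be the largest *level* in $[x]$ that has fewer than $x$ unripe batches.
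   - Run $\mathrm{Collect}_{s-1}(x_p,g/x^3)$. If it returns a batch, hold it at level $p$. If it aborts and $p=x$, abort.

   Then keep $x^3$ ripe batches and discard the others.
3. Merge the union of the held batches with $H=2Kx^3$. Lower the resulting scale to $L/x^{4s+8}$ and return the batch.

Batches at level 1 are ripe on arrival, so $p$ always exists.

**Algorithm 2: Fair initialization.** The input is $k$ and an integer $t\ge1$. Put $\lambda=\lambda_t(k)$ and $g=\lceil2k\rceil_2$. If $L$ ever becomes zero, go to Step 5.

1. Query an arbitrary user.
2. Run $\mathrm{Collect}_{t+1}(x,g)$ with $x=\lceil\max\{8K^3,t+3,\lambda\}\rceil_2$. Discard the batch.
3. Run $\mathrm{Collect}_0(\bar x,g)$ with $\bar x=2^t\lceil\max\{8K^3,\lambda^{1/10}\}\rceil_2$.
4. Let $T$ be least with $(5/8)^T\bar x^{10}\le\lambda/\kappa^2$. Repeat $8kT$ times: choose $y\in Y$ attaining $\|\ell\|$, and query $j$ with probability $y_j\ell_j/L$.
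5. Return the set $\Theta$ of at most $k$ pilots that minimizes $\Phi$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, Algorithm 2 always makes $O(k(t+\log\kappa))$ queries, and*

$$\mathbb E\,\Phi(\Theta)\le(685\kappa^4+\lambda_t(k))\,\mathrm{OPT}.$$

*The set of all pilots has expected objective at most $(683\kappa^2+\lambda_t(k))\,\mathrm{OPT}$. For $t=\alpha(k)$, we have $\lambda_t(k)\le2$.*

The proof is in Appendix A. If the scale is well above $\mathrm{OPT}$, most cores contain the most central user of an optimal cluster. At most $k$ disjoint cores can do so. Hence $2k$ disjoint cores certify that the scale is not far above $\mathrm{OPT}$.

Exploration can continue only while the scales of all batches sum to a small fraction of $L$. Working at a scale close to $L$ therefore requires few batches. Merge reduces their number, at one query per token. The recursion arranges that each final token costs only $O(t)$ queries, without knowing how far $L$ will fall.

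**Remark 3.2.** The proof uses only that $Y$ is a compact convex set of nonnegative vectors containing a strictly positive one. It therefore applies to every monotone norm. Steps 1–4 consist of sampling and concave maximization. Step 5 needs no further feedback, but exhaustive search takes time exponential in $k$. By [4], a polynomial-time constant-factor algorithm with $k$ services should not be expected.

## 4 Lower Bound for Ultrametric Losses

**Theorem 4.1.** *Let $t\ge1$ and $\lambda_{2t+2}(k)\ge3$. For every randomized algorithm making at most $tk/32$ queries, there is an instance with at most $k\log_2k$ groups on which*

$$\mathbb E\,\Phi(\Theta)\ge\frac{\lambda_{2t+2}(k)}{64}\,\mathrm{OPT}>0.$$

*The losses are distances in an ultrametric, so $\kappa=1$. The algorithm may output any finite number of services.*

The proof is in Appendix B. Each cluster of the hard instance has $t$ concentric layers. A query passes a layer only if the user's group is linked to a certain other cluster, the *key*. Such groups are rare, and they cannot be recognized until the key is found.

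Many clusters share a key, which is hidden in a random one of them. About half of them are therefore queried at that layer before the key appears. A recursive construction makes this happen at all $t$ layers while keeping the optimal loss of every group small.

**Corollary 4.2.** *For each fixed $\kappa\ge1$, a constant approximation ratio for (1) is achievable with $O(k\,\alpha(k))$ queries, and every constant ratio requires $\Omega(k\,\alpha(k))$ queries.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound take $t=\lfloor(\alpha(k)-4)/2\rfloor$. Then $k>F_{2t+3}(2)=F_{2t+2}(F_{2t+2}(2))$. So $\lambda_{2t+2}(k)>F_{2t+2}(2)$, which tends to infinity with $k$. ∎

**Remark 4.3.** A finite ultrametric is a squared Euclidean distance. To see this, label each node of its tree by its diameter and assign orthogonal vectors to the edges, each of squared length half the drop in label. Theorem 4.1 therefore applies to fair $k$-means, for every seeding rule that picks data points and sees only distances to the points picked.

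## 5 Conclusion

Constant-factor fair initialization takes $\Theta(k\,\alpha(k))$ preference queries. The number of groups can thus be removed from the guarantee at an almost linear cost, although a linear cost is impossible. We have not optimized the constants or the dependence on $\kappa$. The lower bound uses a number of groups that grows with $k$, and the exact trade-off for few groups remains open.

## A Proof of Theorem 3.1

Fix an optimal solution and its at most $k$ clusters. (If the optimum is not attained, argue with near-optimal solutions and take a limit.) Let $o_i$ be the loss of user $i$ in this solution, so $\|o\|=\mathrm{OPT}$. Assumption 2.2(ii) gives

$$D(i,j)\le\kappa(o_i+o_j)\quad\text{for }i,j\text{ in the same cluster}. \tag{2}$$

It also gives $D(i,j)\le\kappa D(j,i)$ and $D(i,j)\le\kappa(D(i,l)+D(j,l))$. Therefore

$$D(i,j)\le K\max\{D(i,l),D(j,l)\}, \tag{3}$$

and (3) remains true if the arguments of either or both terms on the right are swapped.

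**Lemma A.1.** *Suppose (I) holds and the scales of all held batches sum to at most $L/(4K^2)$. Then Explore is well defined. With $\ell$ and $L$ taken before the query, its token $(j,\xi)$ satisfies:*

- *(a) $\mathbb E[o_j/\xi]\le2\,\mathrm{OPT}$;*
- *(b) its core is disjoint from all other cores;*
- *(c) every $i$ in its halo has $\xi\le K\ell_i/L$.*

*Proof.* A user in a halo of a batch with scale $\sigma$ and profile $f$ has $\ell_i\le K\sigma f(i)$. Summing over batches gives $\|\ell\mathbf 1_{U^c}\|\le2K^2\cdot L/(4K^2)$. Hence $\|\ell\mathbf 1_U\|\ge L/2$, and

$$\mathbb E[o_j/\xi]\le\frac{L\,\langle y,o\rangle}{\|\ell\mathbf 1_U\|}\le2\,\mathrm{OPT}.$$

Let $\sigma$ be the scale of the open batch, and note that $K^2\sigma\xi<L\xi=\ell_j$. Suppose the new core meets the core of a token $(j',\xi')$ at scale $\sigma'$. Then (3) gives $D(j,j')\le K\max\{\sigma\xi,\sigma'\xi'\}$. But $D(j,j')\ge\ell_j>K\sigma\xi$, and $D(j,j')>K\sigma'\xi'$ because $j\in U$. This proves (b).

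For (c), let $j'$ attain $\ell_i$. Then $\ell_j\le D(j,j')\le K\max\{K\sigma\xi,\ell_i\}$, which forces $\ell_j\le K\ell_i$. ∎

**Lemma A.2.** *Suppose the input of Merge has disjoint cores and weight at most $H$. Then each output halo lies in the corresponding input core, and the output has weight at most $2K$. The sum of $o_j/\xi$ over newly created tokens has expectation at most $g\,\mathrm{OPT}$.*

*Proof.* Since $u_a(j_a)=1$, the maximum defining $y$ is finite. First-order optimality gives $\sum_a\langle y',u_a\rangle/\langle y,u_a\rangle\le g$ for all $y'\in Y$. Equivalently,

$$\Big\|\sum_az_au_a\Big\|\le1. \tag{4}$$

Let $(j,\xi)$ be the $a$-th output token. Since $\xi\le\xi_a$, its halo lies in $B(j,r_a)$. Also $D(j,j_a)\le Hr_a$. So every $i$ in this halo has $D(i,j_a)\le KHr_a=\sigma\xi_a$, which is the first claim.

Let $f$ be the input profile, and take $i$ in this halo. If the token was kept, then $u_a(i)=1$ and $\xi\le z_au_a(i)$. If it was replaced, (3) gives

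$$\max\{r_a,D(i,j_a)\}\le K\max\{r_a,D(j,j_a)\},$$

so $\psi_a(j)\le K\psi_a(i)$. Outside the support of $u_a$ we have $\psi_a<1/H$. Moreover $z_a<\xi_a\le f(i)$. In both cases, therefore,

$$\xi\le Kz_au_a(i)+Kf(i)/H.$$

By (4), the output has weight at most $2K$.

Finally, a replacement for token $a$ is user $i$ with probability $gz_ay_iu_a(i)$. Its expected value of $o_j/\xi$ is $g\sum_{i\in B(j_a,Hr_a)}y_io_i$. These balls lie in disjoint cores, so the total is at most $g\langle y,o\rangle\le g\,\mathrm{OPT}$. ∎

Assign *cost* 1 to Explore and cost $g$ to a Merge of $g$ tokens. The cost bounds the number of queries.

**Lemma A.3.** *Consider a call $\mathrm{Collect}_s(x,g)$ that starts with no batches held, or is nested inside such a call.*

- *(a) Its operations are well defined and preserve (I).*
- *(b) If it aborts, then $F_s(x)<2^g$, and $L$ has fallen during the call by a factor of at least $F_s(x)^{x^2}$.*
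- *(c) Its total cost is at most $(s+2)(1+2/x)^sg\le8(s+2)g$.*

*Proof.* Subcalls have $x_p\ge x$, so they meet the parameter requirements.

(a) A call holds at most $x^3+x^2\le2x^3$ batches, and the calls in progress have distinct values of $s$. All scales therefore sum to at most

$$\sum_{s\ge0}2L\,(8K^3)^{-4s-1}\le\frac{L}{4K^2},$$

so Lemma A.1 applies. Let $\ell^0$ be the loss vector when a batch is opened. While it is open, $L>L^0/2$. By Lemma A.1(c), its profile is at most $2K\ell^0/L^0$, so its weight is at most $2K$.

Step 3 unites at most $x^3$ batches at a common scale, so Lemma A.2 applies. Merge divides the scale by $2K^3x^3\le x^4$. The last adjustment of the scale is thus indeed a decrease.

(b) We use induction on $s$. An abort in Step 1 requires $g>x^3$, and hence $s=0$. It follows $x^3$ halvings of $L$, and $2^{x^3}=F_0(x)^{x^2}$.

An abort in Step 2 follows an abort at level $p=x$. A subcall with $x_p=g$ cannot abort, so $x_p<g$ and the truncation at $g$ was never active. Thus $F_{s-1}(x_p)=F_s(x)$, and the induction hypothesis gives both claims.

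(c) A call using Step 1 costs at most $2g$. In Step 2, suppose a subcall at level $p<x$ aborts. When it began, level $p+1$ had $x$ unripe batches. Each still had its original scale, which is at least $L/x_{p+1}^{4s+4}$ for the value of $L$ at that time. By (b), the subcall divides $L$ by at least

$$F_{s-1}(x_p)^{x_p^2}\ge x_{p+1}^{4s+4}.$$

So all $x$ of these batches become ripe.

Just before any subcall there are fewer than $x^3$ ripe batches and at most $x^2$ unripe ones. By the previous paragraph, fewer than $x^2$ subcalls have aborted. There are therefore at most $x^3+2x^2$ subcalls. By induction, the total cost is at most

$$(x^3+2x^2)(s+1)(1+2/x)^{s-1}\frac g{x^3}+g\le(s+2)(1+2/x)^sg.$$

Finally, $(1+2/x)^s\le e^2<8$ because $x\ge s$. ∎

**Lemma A.4.** *Suppose $\mathrm{Collect}_s(x,g)$ starts with no batches held and takes $L$ from $L_0$ to $L_1$. Then*

$$\mathbb E L_1\le(s+2)x^{4s+9}\,\mathrm{OPT}+F_s(x)^{-x^2}L_0.$$

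*The last term can be omitted if $F_s(x)\ge2^g$. Here we assume $g\ge2k$.*

*Proof.* Lemma A.3(b) handles the event that the call aborts. Let $Z$ be the sum of $o_j/\xi$ over all tokens ever created in the call. Given the past, each operation adds to $Z$ at most $2\,\mathrm{OPT}$ times its cost in expectation. So $\mathbb EZ\le16(s+2)g\,\mathrm{OPT}$.

Suppose the call returns $g$ tokens, at scale $\sigma=L_1/x^{4s+8}$. In each optimal cluster, mark one user with the smallest $o_i$. If a token $(j,\xi)$ has $2\kappa o_j\le\sigma\xi$, then by (2) its core contains the marked user of $j$'s cluster. The cores are disjoint, so this holds for at most $k\le g/2$ tokens.

The remaining tokens give $Z\ge g\sigma/(4\kappa)$, that is, $L_1\le4\kappa x^{4s+8}Z/g$. Take expectations and use $64\kappa\le x$. ∎

The next lemma adapts the oversampling argument of [2].

**Lemma A.5.** *If $8k$ iterations of Step 4 of Algorithm 2 take $L$ from $L_0$ to $L_1$, then $\mathbb EL_1\le\frac58L_0+256\kappa^2\,\mathrm{OPT}$.*

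*Proof.* We may assume $L_0>256\kappa^2\,\mathrm{OPT}$. Let $\ell^0$ be the initial loss vector. Call $j$ *central* if $o_j\le\ell_j^0/(32\kappa^2)$. Call a cluster *settled* once a central member has been queried in these iterations.

If $j$ is central and $i$ is in the same cluster, then (2) and Assumption 2.2(i) give

$$D(i,j)\le\kappa o_i+\frac{\ell^0_j}{32\kappa}\le\kappa o_i+\frac{\ell_i^0+D(i,j)}{32}.$$

Hence $D(i,j)\le2\kappa o_i+\ell_i^0/16$. So every user who is non-central or belongs to a settled cluster has $\ell_i\le32\kappa^2o_i+\ell_i^0/16$. The losses of these users have norm less than $L_0/4$.

While $L>L_0/2$, each query therefore settles a new cluster with probability at least $1/2$. The expected number of queries made in this state is at most $2k$. Markov's inequality gives $\Pr[L_1>L_0/2]\le1/4$, so $\mathbb EL_1\le\frac58L_0$. ∎

**Proof of Theorem 3.1.** Steps 2 and 3 make $O(tk)$ queries by Lemma A.3. Since $\bar x^{10}\le(2^{t+4}K^3)^{10}\lambda$, we have $T=O(t+\log\kappa)$. This gives the query bound.

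In Step 2, $F_t(x)\ge k$ and $x\ge4$, so $F_{t+1}(x)\ge2^{2^{2^k}}\ge2^g$. Lemma A.4 gives $\mathbb EL\le x^{4t+14}\,\mathrm{OPT}$ after this step.

We have $x\le\bar x^{10}$ and $\bar x\ge4t+14$, so $x^{4t+14}\le2^{\bar x^3}$. After Step 3, Lemma A.4 therefore gives

$$\mathbb EL\le(2\bar x^9+1)\,\mathrm{OPT}\le\bar x^{10}\,\mathrm{OPT}.$$

Applying Lemma A.5 $T$ times yields

$$\mathbb EL\le(683\kappa^2+\lambda/\kappa^2)\,\mathrm{OPT}, \tag{5}$$

which proves the claim about all pilots.

For each optimal service $\theta$, choose the queried user $j$ minimizing $\mathcal L_j(\theta)$. Let $i$ be in the cluster of $\theta$, and let $j'$ attain $\ell_i$. Assumption 2.2(i) gives $\mathcal L_j(\theta)\le\mathcal L_{j'}(\theta)\le\kappa(o_i+\ell_i)$. Assumption 2.2(ii) then gives $D(i,j)\le2\kappa^2o_i+\kappa^2\ell_i$.

So some set of at most $k$ pilots has objective at most $2\kappa^2\,\mathrm{OPT}+\kappa^2L$. Combining this with (5) completes the proof. ∎

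## B Proof of Theorem 4.1

**Definition B.1.** An *$s$-layer plan* consists of:

- a finite set $V$ of *sites*, one of which is the root;
- costs $c_v(0)\ge\dots\ge c_v(s)=1$ for each site $v$;
- for each $r\in[s]$, a family of disjoint nonempty subsets of $V$, the *$r$-blocks*;
- a bijection assigning to each block a non-root site, its *key*.

We require that choosing any *host* in each block, and making it the parent of the block's key, produces a tree on $V$ with the given root.

For $G\subseteq V$, let $h_v(G)$ be the least $r$ such that $v$ lies in an $r$-block whose key is outside $G$. If there is none, put $h_v(G)=s+1$.

**Lemma B.2.** *Let $R\ge b\ge4$ be powers of two. For every $s\ge0$ there is an $s$-layer plan with $N\le F_{2s}(R)$ sites such that:*

- *(P1) for each $r\in[s]$, the $r$-blocks cover at least $N/2$ sites;*
- *(P2) $b\,c_u(0)\le c_v(r-1)$ whenever $u$ is the key of an $r$-block containing $v$;*
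- *(P3) for every choice of hosts and every subtree $G$ containing the root,*
$$\sum_{v\in G:\ h_v(G)\le s}c_v(h_v(G))\le N/R.$$

*If $s\ge1$, then also $N\ge2R$.*

*Proof.* Fix $b$ and use induction on $s$. Write $N_s(R)$ for the number of sites and $E_s(R)$ for the root's cost $c_{\rm root}(0)$. The recursion below keeps both of them powers of two and nondecreasing in $R$. For $s=0$, take a single site.

To pass from $s$ to $s+1$, define numbers for $p=2R,\dots,1$ by

$$a_{2R}=1,\qquad R_p=2Ra_p,\qquad a_{p-1}=b\,a_pE_s(R_p),\qquad n_p=N_s(R_p).$$

Then $n_{p+1}$ divides $n_p$. *Generation* $p$ consists of $n_1/n_p$ copies of the $s$-layer plan for $R_p$, with all costs multiplied by $a_p$. Each generation has $n_1$ sites, so $N=2Rn_1$. The root is that of the single copy in generation 1. Set $c_v(s+1)=1$ for all $v$.

For $p<2R$, split each copy in generation $p$ into $(s+1)$-blocks of size $n_{p+1}$. Assign the roots of the copies in generation $p+1$ bijectively as their keys. This is a plan, and (P1) and (P2) hold by construction.

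For (P3), note that $G$ meets each copy in either the empty set or a subtree containing that copy's root. The sites with $h_v(G)\le s$ therefore contribute at most $a_pn_p/R_p=n_p/(2R)$ per copy, and at most $N/(2R)$ in total.

Let $e_p$ be the total size of the generation-$p$ copies whose root is in $G$. For $p<2R$, the new blocks in generation $p$ whose key is in $G$ lie inside these copies and have total size $e_{p+1}$. Hence at most $e_p-e_{p+1}$ sites of $G$ in generation $p$ have $h_v(G)=s+1$. The last generation has none. These sites have cost 1 each, and their number telescopes to at most $e_1=N/(2R)$. This proves (P3).

For the size, we show by induction that $\max\{N_s(R),\,bRE_s(R)\}\le F_{2s}(R)$. For $s=0$ this is $bR\le2^R$. In the inductive step, $R_{p-1}=bR_pE_s(R_p)\le F_{2s}(R_p)$, so

$$F_{2s}(R_1)\le z:=F_{2s+1}(2R).$$

Thus $N_{s+1}(R)\le2Rz$ and $bRE_{s+1}(R)=bRa_1E_s(R_1)\le z$. Finally,

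$$2Rz\le z^2\le2^z\le F_{2s+1}^{(3)}(R)\le F_{2s+2}(R).\qquad∎$$

**The random instance.** Let $R\ge\max\{4,2t\}$ be a power of two, and take the $t$-layer plan with $b=R$. Choose all hosts independently and uniformly. Put $c_v(t+1)=1/R$, and let $w_v=R^{-e}$ if $v$ is $e$ edges from the root.

*Groups.* Let $\delta=1/(tN^2)$, and create $m_0=3\delta^{-N}$ groups. For each group $\gamma$ and each non-root site, toss an independent coin with heads probability $\delta$. Let $G_\gamma$ be the largest subtree containing the root whose non-root sites all have heads. Call $\gamma$ *full* if $G_\gamma=V$. A full group exists except with probability at most $e^{-3}<1/16$.

*Users.* Group $\gamma$ has one user $(\gamma,\omega)$ for each $\omega\in[R]^V$. These names are public. The user walks down from the root. At site $v$, with $r=\omega_v$, the user moves to $u$ if

- $v$ hosts an $r$-block with key $u$,
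- $u\in G_\gamma$, and
- $h_v(G_\gamma)\ge r$.

Otherwise the user stops, with *home* $v$ and *depth* $h_v(G_\gamma)$. At most a $w_v$ fraction of any group has home $v$. In a full group the fraction is at least $(1-t/R)w_v\ge w_v/2$, and all depths equal $t+1$.

*Losses.* Form a tree with nodes $(v,r)$ for $0\le r\le t+1$. Make $(v,r+1)$ a child of $(v,r)$. If $v$ hosts an $r$-block with key $u$, make $(u,0)$ a child of $(v,r-1)$. Attach each user with home $v$ and depth $h$ as a leaf below $(v,h)$.

Label $(v,r)$ by $c_v(r)/w_v$. By (P2), labels do not increase downward. Taking the label of the lowest common ancestor as the distance between distinct users therefore defines an ultrametric.

Let the preferences $\phi_i$ be independent uniform points of $[0,1]^d$, and transfer the ultrametric to them. Give every other pair of distinct points in $\mathbb R^d$ one fixed distance exceeding all possible labels. Let $\mathcal L_i$ be the distance to $\phi_i$.

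At each site that is someone's home, place a service at a deepest user with that home. By (P3), these at most $N$ services have objective at most

$$N/R+N\cdot(1/R)=2N/R. \tag{6}$$

**Lemma B.3.** *If an algorithm makes $\bar q$ queries in expectation on this random instance, then $\mathbb E\,\Phi(\Theta)\ge3N/32-\bar q/t$.*

*Proof.* Almost surely, the algorithm never deploys or outputs an unqueried preference, since these are independent continuous random points. A service that is not a preference gives every user the same maximal loss. We may therefore assume that a query of $j$ reveals all distances to $j$, that nothing else is observed, and that the output consists of the queried users.

*Revealed information.* Let $d_v$ be the greatest depth of a queried user with home $v$, initially zero. The root is *discovered*, and the key of an $r$-block is discovered once its host has $d_v\ge r$. We reveal the numbers $d_v$, the discovered keys with their hosts, and every group's coins at discovered sites.

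Call a query *lucky* if the user's group has heads at some site not yet discovered. We stop the process at the first lucky query, without answering it.

For any other query, $G_\gamma$ consists of discovered sites, so the user's home $v$ and depth $h$ are determined by the information already revealed. It follows inductively that the discovered sites form a subtree containing the root. By the definition of $h$, it also follows that

> **(∗)** if $d_v\ge r$, then every block containing $v$ in a layer below $r$ has a discovered key.

We claim that the updated information determines the answer to the query. Take a discovered site $v$ and $r\le d_v$. A user of group $\gamma'$ lies below $(v,r)$ exactly when their walk reaches $v$, $h_v(G_{\gamma'})\ge r$, and the walk does not leave $v$ through a layer at most $r$.

Whether a discovered site belongs to $G_{\gamma'}$ is known. The second condition is therefore known by (∗). So is the third, because the keys hosted by $v$ in layers at most $r$ are discovered. The same reasoning at the ancestors of $v$ determines the first.

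Every ancestor of the queried leaf is such a node $(v,r)$, and its label is known. This proves the claim.

Conditional on the history of the stopped process, each undiscovered coin thus has heads probability at most $\delta$. The host of each $r$-block with an undiscovered key is uniform among its sites with $d_v<r$. In particular,

$$\Pr[\text{a lucky query occurs}]\le\delta N\bar q=\frac{\bar q}{tN}.$$

*Counting queries.* A query *probes* an $r$-block with an undiscovered key if it raises $d_v$ from below $r$ to at least $r$, for some $v$ in the block. Such a query has depth exactly $r$, so each query probes at most one block.

By deferred decisions, we may draw in advance an independent uniform $X_\beta\in\{1,\dots,|\beta|\}$ for each block $\beta$, and let its $X_\beta$-th probe discover the key. By (P1), $\mathbb E\sum_\beta X_\beta\ge tN/4$.

Let $W=\{v:d_v\le t\}$ at the end of the stopped process. By (∗), every block with an undiscovered key lies inside $W$. These blocks have total size at most $t|W|$. Each other block has received $X_\beta$ probes. Therefore

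$$tN/4\le\bar q+t\,\mathbb E|W|.$$

*The loss.* Suppose no query is lucky and a full group exists. For $v\in W$, no queried user lies below $(v,t+1)$. The full group's users with home $v$ then have loss at least $c_v(t)/w_v=1/w_v$. Hence $\Phi(\Theta)\ge|W|/2$. Since $|W|\le N$,

$$\mathbb E\,\Phi(\Theta)\ge\frac12\left(\frac N4-\frac{\bar q}t-N\cdot\frac{\bar q}{tN}-\frac N{16}\right)=\frac{3N}{32}-\frac{\bar q}t.\qquad∎$$

**Proof of Theorem 4.1.** Let $x=\lambda_{2t+2}(k)-1\ge2$ and $R=F_{2t+1}(x)$. Then $R$ is a power of two with $R\ge\max\{4,2t,x+1\}$, and

$$k>F_{2t+2}(x)\ge F_{2t+1}(R)\ge F_{2t}^{(4)}(R).$$

Since $N\le F_{2t}(R)$, we get $\log_2k\ge2^{2^N}$. Since $N\ge2R\ge\max\{8,t\}$, we also have $m_0\le3N^{3N}\le2^{2^N}$. So $m_0\le\log_2k$.

Take $\lfloor k/N\rfloor\ge k/(2N)$ independent copies of the random instance, with separate groups and at maximal distance from each other. There are at most $k\log_2k$ groups. By (6), $\mathrm{OPT}\le2N/R$ for every realization. Also $\mathrm{OPT}>0$, because there are more than $k$ users and all nonzero distances are bounded away from zero.

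Some copy receives at most $(tk/32)(2N/k)=tN/16$ queries in expectation. By simulating the other copies, we can regard the algorithm as one for this copy alone. Lemma B.3 gives $\mathbb E\,\Phi(\Theta)\ge N/32$.

Some fixed realization satisfies the same bound, with the expectation taken over the algorithm only. On that instance,

$$\mathbb E\,\Phi(\Theta)\ge\frac N{32}\ge\frac R{64}\,\mathrm{OPT}\ge\frac{\lambda_{2t+2}(k)}{64}\,\mathrm{OPT}.\qquad∎$$
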